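\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ib}{I^{\mathrm{b}}}
\newcommand{\Is}{I^{\mathrm{s}}}
\newcommand{\psib}{\psi_{\mathrm{b}}}
\newcommand{\psis}{\psi_{\mathrm{s}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Exact Asymptotics and Self-Averaging of the Soft-Covering Partition Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the partition function
$Z_n(\beta|\cC)=\sum_{y^n}[P_{Y^n|\cC}(y^n)]^\beta$ of the output of a
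finite-alphabet memoryless channel driven by a random code of fixed
composition and rate $R$. Merhav found the exponential growth rate of its
expectation. For every such channel and all fixed $\beta,R\in(0,\infty)$,
phase boundaries included, we determine this expectation up to a factor
$1+o(1)$. The same formulas hold for the individual code, except with doubly
exponentially small probability. They therefore give the output R\'enyi
entropy of a typical code, of any finite positive order other than one, to
within $o(1)$ nats. In particular, the quenched and annealed free energies
always agree. For $\beta<1$, apart from an explicit degenerate case, the bulk
and sparse branches coincide on a whole interval of rates. Inside this
interval there is an additional polynomial prefactor, governed by a stable,
semistable or Poisson law. In the nondegenerate case, random codes also
maximize the output R\'enyi entropy among all codes of the same size and
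composition, to within $O(1)$ nats inside this interval and $o(1)$ nats
elsewhere.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

If a uniformly chosen word of a code $\cC=\{x^n(m)\}_{m=1}^M$ is sent through
a discrete memoryless channel (DMC) $W$, the output has the law
\begin{equation}
P_{Y^n|\cC}(y^n)=\frac1M\sum_{m=1}^M W^n(y^n|x^n(m)).
\end{equation}
Soft covering and resolvability \cite{HV} concern the distance between this
mixture and a target distribution. Merhav \cite{M1} proposed to examine the
mixture itself, through the partition function
\begin{equation}
Z_n(\beta|\cC)=\sum_{y^n}[P_{Y^n|\cC}(y^n)]^\beta,\qquad \beta>0.
\end{equation}
Its logarithm is $1-\beta$ times the R\'enyi entropy of order $\beta$ of the
output.

The main theorem of \cite{M1} states that, for random fixed-composition codes
of rate $R$,
\begin{equation}\label{eq:merhav}
\E Z_n(\beta|\cC)=e^{n\psi(\beta,R)+o(n)},\qquad \psi=\max\{\psib,\psis\},
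\end{equation}
with a single-letter \emph{bulk branch} $\psib$ and \emph{sparse branch}
$\psis$. For $\beta>1$ the branches cross at one rate $R^\star(\beta)$, and
above that rate $\frac1n\log Z_n$ is shown to converge almost surely to
$\psib$. The behavior of a typical code is left open below $R^\star(\beta)$
and for $\beta<1$. So is the question of how the branches meet when
$\beta<1$. Moreover, \eqref{eq:merhav} leaves an undetermined factor
$e^{o(n)}$.

The contributions of this paper are the following. Throughout, the alphabets
are finite, and the composition, $\beta$ and $R>0$ are fixed.

\medskip\noindent
1.~\emph{Exact asymptotics.} Theorem~\ref{thm:main} evaluates $\E Z_n$ up to
a factor $1+o(1)$ for every DMC. No positivity, connectivity or non-lattice
assumption is needed. For example, suppose that the transition graph of the
channel is connected and that the degenerate case of Lemma~\ref{lem:tilt}
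does not occur. Then, for $\beta>1$,
\[
\E Z_n\sim A\,e^{nG(\beta)}+M^{1-\beta}e^{nC(\beta)},
\]
with explicit $A$, $G$ and $C$. For $\beta<1$ there are three phases. The
second of these two terms is the answer at low rates, and the first is the
answer at high rates. Between them lies a \emph{marginal phase}, in which
$e^{n\psi}$ is multiplied by a factor of order $n^{-\rho/2}$ for nonsingular
channels and of order $n^{-1/2}$ for singular ones. Here $\rho\in(\beta,1)$
depends on the rate. We find the leading coefficient in each phase and the
crossover function at both boundaries.

\medskip\noindent
2.~\emph{Self-averaging without normalization.} Theorem~\ref{thm:self} shows
that $Z_n/\E Z_n\to1$ almost surely, by a non-asymptotic bound that does not
depend on the channel. Hence the quenched free energy is $\psi$ everywhere.
The identification of the quenched free energy with $\psib$, suggested in
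\cite{M1}, fails where the sparse branch strictly dominates. For $\beta<1$,
in the nondegenerate case, the solutions of $\psib=\psis$ form the closure of
the marginal phase (Corollary~\ref{cor:phase}).

\medskip\noindent
3.~\emph{Comparison with the best code.} In the nondegenerate case, no code
of the same size and composition has an output R\'enyi entropy that exceeds
the typical one by more than $O(1)$ nats in the marginal phase, or by more
than $o(1)$ nats elsewhere (Corollary~\ref{cor:opt}).

\medskip
We next describe the relation to earlier work. The closest results concern
exponents. Following Yu and Tan \cite{YT}, Yu
\cite[Theorem~2 and Proposition~1]{Yu} determined, up to $o(n)$, the smallest
R\'enyi divergence between the output of a fixed-composition code and a
product distribution. With a uniform target, this is the first-order version
of Corollary~\ref{cor:opt}, and it includes a dual expression equivalent to
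\eqref{eq:dual} below. The packing-covering lemmas of \cite{Yu} also control
typical codes at the exponential scale. Li, Li and Yu \cite{LLY} obtained
strong converse exponents of all positive finite orders for i.i.d.\ codes.
Merhav \cite{M2} proved that quenched and annealed exponents agree in the
related hypothesis testing problem, and doubly exponential concentration in
soft covering goes back to Cuff \cite{Cuff}. We claim no new exponent. What
is new is the determination of all the remaining non-vanishing terms of
$\log Z_n$.

Several ideas in the proofs come from neighboring problems. Stable limits for
sums of random exponentials are known from the random energy model
\cite{BKL,BBM}, and Kabluchko \cite{Kab} found the semistable behavior of the
lattice case. The singular/nonsingular dichotomy and the lattice effects have
counterparts in refined random coding bounds \cite{AW,Honda}. The output law
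of a uniformly distributed fixed-composition input has been compared with a
product law in \cite{TP,HN}, in the latter by means of eigenvalues. Parts (i)
and (ii) of Lemma~\ref{lem:gauss} are estimates of that kind. Gaussian
crossover profiles for R\'enyi criteria also arise in privacy amplification
\cite{BCT}. Our two main external tools are Stone's local limit theorem
\cite{Stone} and the concentration inequality for self-bounding functions
\cite{BLM}. Both are stated where they are used.

Section~\ref{sec:model} introduces the quantities that enter the formulas.
Section~\ref{sec:main} contains the main theorem, its proof and the resulting
phase structure. Section~\ref{sec:example} works out the Z-channel,
Section~\ref{sec:appl} gives applications, and Section~\ref{sec:concl}
concludes. The concentration theorem is proved in the Appendix.

\section{Model, Definitions and Notation}\label{sec:model}

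Let $W$ be a DMC with finite alphabets $\cX$ and $\cY$, and let $P_X$ be a
fixed input type. The block length $n$ runs through the integers for which
$nP_X$ is integer valued. We delete input letters of probability zero and
output letters that cannot occur. The $M$ codewords are independent and
uniform on the type class $\cT(P_X)$. We assume that
\begin{equation}\label{eq:M}
\log M=nR+t\sqrt n+o(\sqrt n),\qquad R>0,\quad t\in\RR .
\end{equation}
The choice $M=\lfloor e^{nR}\rfloor$ of \cite{M1} has $t=0$. Logarithms are
natural, $a_n\sim b_n$ means $a_n/b_n\to1$, and $\Phi$ is the standard normal
distribution function. We write $m_\beta(\mu)$ for the $\beta$th moment of a
Poisson variable of mean $\mu$.

Let $\cE=\{(x,y):W(y|x)>0\}$. The letter $Q$ denotes a distribution on $\cE$
with $X$-marginal $P_X$. As in \cite{M1}, put
\begin{align}
F(Q)&=H_Q(Y|X)+\beta\,\E_Q\log W(Y|X),\\
C(\beta)&=\max_QF(Q)=\sum_xP_X(x)\log\sum_yW(y|x)^\beta,\\
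\psib(\beta,R)&=\sup_{Q:\,I_Q(X;Y)\le R}\,[F(Q)+(1-\beta)I_Q(X;Y)],\\
\psis(\beta,R)&=(1-\beta)R+\sup_{Q:\,I_Q(X;Y)>R}F(Q).
\end{align}
Every $x^n\in\cT(P_X)$ satisfies
$\sum_{y^n}W^n(y^n|x^n)^\beta=e^{nC(\beta)}$.

\subsection{A Family of Tilted Channels}

For fixed $\beta$ and for $\rho>0$, define
\begin{equation}\label{eq:G}
G(\rho)=\max_Q\,[F(Q)+(1-\rho)I_Q(X;Y)].
\end{equation}

\begin{lemma}\label{lem:tilt}
The maximizer $Q_\rho$ is unique, positive on $\cE$ and continuous in $\rho$.
Let $V(y|x)$, $q(y)$ and $I_\rho$ be its channel, output marginal and mutual
information, and let $\imath(x,y)=\log[V(y|x)/q(y)]$. Then $G$ is convex,
$G'(\rho)=-I_\rho$, and there is a function $\omega$ with
\begin{equation}\label{eq:kkt}
W(y|x)^\beta=e^{\omega(x)}q(y)e^{\rho\,\imath(x,y)}\ \text{ on }\cE,
\qquad \sum_xP_X(x)\omega(x)=G(\rho).
\end{equation}
Exactly one of the following holds for the triple $(W,P_X,\beta)$.
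\begin{itemize}[nosep]
\item \emph{Degenerate case:} $Q_\rho$ does not depend on $\rho$, and on
$\cE$ the function $\imath$ depends on $x$ alone.
\item \emph{Regular case:} $\imath$ is a function of $x$ alone for no $\rho$,
and $I_\rho$ is strictly decreasing.
\end{itemize}
\end{lemma}

\begin{proof}
Up to a linear term, the objective equals
$\rho H_Q(Y|X)+(1-\rho)H_Q(Y)$, and also $H_Q(Y|X)-(\rho-1)I_Q(X;Y)$. Use the
first form for $\rho\le1$ and the second for $\rho>1$. In both cases it is a
positive multiple of $H_Q(Y|X)$ plus a continuous concave function, so the
maximizer is unique. If $Q$ vanishes somewhere on $\cE$, a step of size
$\epsilon$ toward $P_X\times W$ gains order $\epsilon\log(1/\epsilon)$ in
conditional entropy and loses $O(\epsilon)$ otherwise. Hence $Q_\rho$ is
positive on $\cE$. Continuity, convexity and the formula for $G'$ follow from
uniqueness, compactness and the linearity of the objective in $\rho$.

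The Lagrange conditions, which are necessary and sufficient, read
$\beta\log W-\log V+(1-\rho)\imath=\omega(x)$. This is the first part of
\eqref{eq:kkt}, and averaging it under $Q_\rho$ gives the second. If $\imath$
depends only on $x$ for one $\rho$, then the same $Q$ satisfies these
conditions for every $\rho$. If $I_\rho=I_{\rho'}$ with $\rho\neq\rho'$, then
optimality gives $F(Q_\rho)=F(Q_{\rho'})$, and so $Q_\rho=Q_{\rho'}$.
Subtracting the two Lagrange conditions shows that $\imath$ depends only on
$x$.
\end{proof}

A noiseless channel is an example of the degenerate case. In the notation of
\cite{M1},
\[
G(1)=C(\beta),\quad I_1=\Is(\beta),\quad I_\beta=\Ib(\beta),\quad
R^\star(\beta)=\frac{G(1)-G(\beta)}{\beta-1}\ \ (\beta>1).
\]

\subsection{Gaussian Parameters}

Fix $\rho$ and let $(X,Y)\sim Q_\rho$. Suppose that the bipartite graph with
edge set $\cE$ has $k$ connected components, of probabilities
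$p_1,\dots,p_k$. Define
\begin{align}
\kappa_n&=n!\prod_{j=1}^k\frac{p_j^{np_j}}{(np_j)!}
\sim\frac{(2\pi n)^{-(k-1)/2}}{\sqrt{p_1\cdots p_k}},\\
\Omega_n(\rho)&=\kappa_n^{1-\rho}M^{\rho-\beta}e^{nG(\rho)}.
\end{align}
Thus $\Omega_n(1)=M^{1-\beta}e^{nC(\beta)}$, and $\kappa_n=1$ if the graph is
connected.

The operator $f\mapsto\E[\E[f(Y)|X]\,|\,Y]$ is a positive semidefinite
contraction of $L^2(q)$. Its fixed points are the functions that are constant
on components. Let $\lambda_1,\dots,\lambda_r\in[0,1)$ be the remaining
$r=|\cY|-k$ eigenvalues, and let $g=(g_1,\dots,g_r)$ be orthonormal
eigenfunctions for them. With $\zeta$ a standard Gaussian vector in $\RR^r$,
set
\begin{align}
L(z)&=\prod_{j=1}^r\frac{1}{\sqrt{1-\lambda_j}}
\exp\Big\{-\frac{\lambda_jz_j^2}{2(1-\lambda_j)}\Big\},\\
A&=\E L(\zeta)^\rho
=\prod_{j=1}^r\frac{(1-\lambda_j)^{(1-\rho)/2}}{\sqrt{1-(1-\rho)\lambda_j}}.
\end{align}
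Orthogonal projection onto the additive functions gives
\begin{equation}\label{eq:regress}
\imath(x,y)=a(x)+b\cdot g(y)+d(x,y),\qquad \E[d|X]=\E[d|Y]=0,
\end{equation}
with $b\in\RR^r$. Put $v=\E d^2$ and
$\sigma^2=\E\,\mathrm{Var}(\imath|X)=v+\sum_j(1-\lambda_j)b_j^2$. The regular
case is the case $\sigma>0$.

We call $W$ \emph{singular} if, on $\cE$, it is the product of a function of
$x$ and a function of $y$. This is the fixed-composition analogue of the
notion in \cite{AW}. It covers the erasure channel and the Z-channel. By
\eqref{eq:kkt}, singularity is equivalent to $v=0$.

\subsection{Arithmetic Parameters}

The following objects are needed only in the marginal phase, so assume here
that we are in the regular case and that $\beta<\rho<1$. Let
$\alpha=\beta/\rho\in(\beta,1)$. Let $\Lambda_0$ be the closed subgroup of
$\RR$ generated by the alternating sums of $\imath$ around the cycles of the
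graph. Let $\Lambda_1\supseteq\Lambda_0$ be the closed subgroup generated by
the differences $\imath(x,y)-\imath(x,y')$. Then $\Lambda_1\ne\{0\}$, and
$\Lambda_0=\{0\}$ exactly when $W$ is singular. The symbol
$\int_{\theta+\Lambda}f$ stands for $\int_\RR f$, for
$h\sum_{j\in\ZZ}f(\theta+jh)$, or for $f(\theta)$, according as $\Lambda$ is
$\RR$, $h\ZZ$ or $\{0\}$. Define
\begin{align}
f_s(u)&=e^{-u}\big(1-\exp\{-se^{u/\alpha}\}\big)
=s^\alpha f_1(u+\alpha\log s),\label{eq:fs}\\
\Xi(\theta)&=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty
\Big[1-\exp\Big\{-\int_{\theta+\Lambda_0}f_s\Big\}\Big]
\frac{\mathrm{d}s}{s^{1+\beta}}.\label{eq:Xi}
\end{align}
The function $f_1$ decays exponentially in both directions. The number
$\Xi(\theta)$ is the $\beta$th moment of $\sum e^{u/\alpha}$, where $u$ runs
over a Poisson process of intensity $e^{-u}$ on $\theta+\Lambda_0$. This sum
is stable, semistable or a multiple of a Poisson variable in the three cases.
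In particular,
\begin{equation}\label{eq:Xi-explicit}
\Xi=\frac{\Gamma(1-\rho)\,\Gamma(1-\alpha)^\rho}{\Gamma(1-\beta)}
\ \text{ if }\Lambda_0=\RR,\qquad
\Xi(\theta)=e^{\rho\theta}m_\beta(e^{-\theta})
\ \text{ if }\Lambda_0=\{0\}.
\end{equation}
For nonsingular $W$, let $\bar\Xi(\theta)$ be the average of
$\Xi(\theta+\cdot)$ over the compact group $\Lambda_1/\Lambda_0$. For
singular $W$, let $\bar\Xi(\theta)=\int_{\theta+\Lambda_1}\Xi$, which is
finite because $m_\beta(\mu)\le\min\{\mu,\mu^\beta\}$. In both cases
$\bar\Xi$ is positive, continuous and $\Lambda_1$-periodic. It is therefore
bounded away from $0$ and $\infty$, and it is constant if $\Lambda_1=\RR$.
Finally, choose a neighbor $y_x$ of each $x$ and put
\begin{equation}
\theta_n=\log\frac{\kappa_n}{M}+n\sum_xP_X(x)\,\imath(x,y_x).
\end{equation}
Modulo $\Lambda_1$, this number does not depend on the choice of neighbors.

\section{Exact Asymptotics and the Phase Structure}\label{sec:main}

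Since $Z_n(1|\cC)=1$, we take $\beta\ne1$. In each part of the theorem, the
parameters of Section~\ref{sec:model} are evaluated at the stated $\rho$.

\begin{theorem}[Exact asymptotics]\label{thm:main}
Let $M$ satisfy \eqref{eq:M}. Parts (a)--(d) concern the regular case.
\begin{enumerate}[label=(\alph*)]
\item If $\beta>1$, then with $\rho=\beta$ and at every rate,
\begin{equation}
\E Z_n\sim A\,\Omega_n(\beta)+\Omega_n(1).
\end{equation}
\item (Sparse phase.) If $\beta<1$ and $R\le\Is(\beta)$, then with $\rho=1$,
\begin{equation}
\frac{\E Z_n}{\Omega_n(1)}\to
\begin{cases}1,&R<\Is(\beta),\\ \Phi(-t/\sigma),&R=\Is(\beta).\end{cases}
\end{equation}
\item (Bulk phase.) If $\beta<1$ and $R\ge\Ib(\beta)$, then with
$\rho=\beta$,
\begin{equation}
\frac{\E Z_n}{\Omega_n(\beta)}\to
\begin{cases}A,&R>\Ib(\beta),\\[2pt]
\E\Big[L(\zeta)^\beta\,
\Phi\big(\frac{t-b\cdot\zeta}{\sqrt v}\big)^\beta\Big],&R=\Ib(\beta).
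\end{cases}
\end{equation}
When $v=0$, the factor $\Phi$ means the indicator of $\{b\cdot\zeta\le t\}$.
\item (Marginal phase.) If $\beta<1$ and $\Is(\beta)<R<\Ib(\beta)$, let
$\rho\in(\beta,1)$ be the solution of $I_\rho=R$. For nonsingular $W$,
\begin{equation}\label{eq:nonsing}
\E Z_n\sim\Omega_n(\rho)\,\E\big[c_n^\rho\,\bar\Xi(\theta_n-\log c_n)\big],
\qquad c_n=\frac{L(\zeta)\,e^{-(t-b\cdot\zeta)^2/2v}}{\sqrt{2\pi nv}}.
\end{equation}
For singular $W$,
\begin{equation}\label{eq:sing}
\E Z_n\sim\Omega_n(\rho)\,\frac{e^{-t^2/2|b|^2}}{|b|\sqrt{2\pi n}}\,
\E\big[L(\zeta)^\rho\,\bar\Xi(\theta_n-\log L(\zeta))\,\big|\,b\cdot\zeta=t\big].
\end{equation}
\item In the degenerate case, with $\rho=\beta$ and
$\mu_n=Me^{-nI_\beta}/\kappa_n$,
\begin{equation}
\E Z_n\sim\Omega_n(\beta)\,\mu_n^{-\beta}\,\E\,m_\beta(\mu_nL(\zeta)).
\end{equation}
\end{enumerate}
\end{theorem}

When $\Lambda_0=\RR$ and $t=0$, the Gaussian integral in \eqref{eq:nonsing}
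is elementary. With $v'=\sum_jb_j^2(1-\lambda_j)/(1-(1-\rho)\lambda_j)$, it
gives
\begin{equation}
\E Z_n\sim\Omega_n(\rho)\,\frac{A}{\sqrt{1+\rho v'/v}}\,
\frac{\Gamma(1-\rho)}{\Gamma(1-\beta)}
\left(\frac{\Gamma(1-\beta/\rho)}{\sqrt{2\pi nv}}\right)^{\rho}.
\end{equation}

The proof occupies Sections~\ref{sub:change}--\ref{sub:degenerate}. An exact
change of measure first removes the factor $\Omega_n(\rho)$. What remains is
one moment of a sum of conditionally independent terms, which we evaluate by
local limit estimates.

\subsection{A Change of Measure}\label{sub:change}

Fix $\rho>0$ and put $\alpha=\beta/\rho$. Every possible output lies in the
set $\mathcal{B}_n$ of sequences having $np_j$ letters in the $j$th component
for each $j$. Note that $q^n(\mathcal{B}_n)=\kappa_n$. Let
$\nu=q^n(\cdot\,|\mathcal{B}_n)$. Under $\PP$, let $Y^n\sim\nu$ be
independent of the code, and define
\begin{equation}
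U_m=\log\frac{V^n(Y^n|x^n(m))}{M\nu(Y^n)}\in[-\infty,\infty),\qquad
S=\sum_{m=1}^Me^{U_m/\alpha}.
\end{equation}
Multiplying \eqref{eq:kkt} over the $n$ coordinates gives
\begin{equation}\label{eq:single}
[W^n(Y^n|x^n(m))/M]^\beta=\Omega_n(\rho)\,\nu(Y^n)\,e^{\rho U_m}.
\end{equation}
Hence, for every code,
\begin{equation}\label{eq:exact}
Z_n(\beta|\cC)=\Omega_n(\rho)\,\E[S^\beta|\cC].
\end{equation}

Write $U=U_1$ and $S'=S-e^{U/\alpha}$. Let $S_+$ and $S_-$ be the parts of
$S$ that come from the indices with $U_m>0$ and $U_m\le0$, respectively. Let
$\PP^*$ be the law under which the code is drawn as before and $Y^n$ is the
output of $V^n$ for the first codeword. Let $L_n(y^n)$ be the density of
$Y^n$ under $\PP^*$ with respect to $\nu$. Since
$\mathrm{d}\PP^*/\mathrm{d}\PP=Me^U$, every random variable $T\ge0$ satisfies
\begin{equation}\label{eq:plant}
M\,\E[e^UT]=\E^*T,\qquad M\,\E[e^UT\,|\,y^n]=L_n(y^n)\,\E^*[T\,|\,y^n].
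\end{equation}
If $T$ does not involve the first codeword, then $\E^*T=\E[L_nT]$.

Put
\[
z=z(y^n)=\frac1{\sqrt n}\sum_{i=1}^ng(y_i),\qquad
t_n=\frac{\log(M/\kappa_n)-nI_\rho}{\sqrt n}.
\]
On $\mathcal{B}_n$, the vector $z$ determines the type of $y^n$. The sequence
$t_n$ tends to $-\infty$, $t$ or $+\infty$ according as $R<I_\rho$,
$R=I_\rho$ or $R>I_\rho$. By \eqref{eq:regress}, whenever $U$ is finite,
\begin{equation}\label{eq:U}
U=\sqrt n\,(b\cdot z-t_n)+\sum_id(x_i(1),Y_i).
\end{equation}

In the marginal phase we also need the position of $U$ modulo $\Lambda_0$.
Solving $\imath(x,y)=a_0(x)+b_0(y)$ on a spanning forest gives functions with
$\imath-a_0-b_0\in\Lambda_0$ on all of $\cE$. For singular $W$ we take
$a_0=a$ and $b_0=b\cdot g$. Define
\[
\theta(y^n)=\log\frac{\kappa_n}{M}+n\sum_xP_X(x)a_0(x)+\sum_ib_0(y_i).
\]
Every finite $U_m$ lies in $\theta(Y^n)+\Lambda_0$. The closed group
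generated by $\Lambda_0$ and by the differences of $b_0$ within components is
$\Lambda_1$. Thus $\theta(y^n)\in\theta_n+\Lambda_1$ on $\mathcal{B}_n$.

\subsection{Local Limit Estimates}

We use Stone's local limit theorem \cite{Stone} in the following
coordinate-free form. Let $T_N$ be a sum of $N$ i.i.d.\ vectors in $\RR^D$
with finite nonsingular covariance, and let $\xi_0$ be a point of their
support. Let $\Lambda$ be the closed group generated by differences of
support points. Normalize its Haar measure so that large balls have
asymptotically their Lebesgue volume. Let $\varphi_N$ be the Gaussian density
with the mean and covariance of $T_N$. Then, for continuous compactly
supported $f$ and uniformly in $w\in\RR^D$,
\begin{equation}\label{eq:stone}
\E f(T_N-w)=\varphi_N(w)\int_{N\xi_0-w+\Lambda}f+o(N^{-D/2}).
\end{equation}
In particular, all unit balls have probability $O(N^{-D/2})$. By truncation,
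\eqref{eq:stone} therefore extends to continuous $f$ with exponential decay.

\begin{lemma}\label{lem:gauss}
Fix $K<\infty$. In (iv) and (v), assume the setting of
Theorem~\ref{thm:main}(d).
\begin{enumerate}[label=(\roman*)]
\item Under $\nu$, the vector $z$ converges in law to $\zeta$. Uniformly on
$\{|z|\le K\}$, we have $L_n=L(z)+o(1)$.
\item $L_n\le(n+1)^{|\cX|}$ everywhere, and $L_n=O(1)$ outside a set of
exponentially small $\nu$-probability. In particular, every moment of $L_n$
is bounded.
\item In the regular case, $U/\sqrt n+t_n$ converges in law to
$N(0,\sigma^2)$ under $\PP^*$, and
$\sup_w\PP^*\{|U-w|\le1\}=O(n^{-1/2})$.
\item If $W$ is nonsingular and $f$ is continuous with exponential decay,
then, uniformly in $w\in\RR$ and on $\{|z|\le K\}$,
\[
\sqrt{2\pi nv}\;\E^*[f(U-w)|y^n]
=e^{-(t_n+w/\sqrt n-b\cdot z)^2/2v}\int_{\theta(y^n)-w+\Lambda_0}f+o(1).
\]
This also holds at $\rho=\beta$, with $\Lambda_0$ and $\theta(y^n)$ defined
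in the same way.
\item Let $W$ be singular, let $\delta>0$ and write $\theta=\theta(Y^n)$.
Along any subsequence on which $\theta_n\to\theta_\infty$ modulo $\Lambda_1$,
and for all bounded continuous $\Psi$,
\[
\sqrt n\,\E[e^{-\delta|\theta|}\Psi(z,\theta)]\to
\frac{e^{-t^2/2|b|^2}}{|b|\sqrt{2\pi}}\,
\E\Big[\int_{\theta_\infty+\Lambda_1}e^{-\delta|\cdot|}\Psi(\zeta,\cdot)
\,\Big|\,b\cdot\zeta=t\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By permutation symmetry, $L_n(y^n)$ is the ratio of the probabilities of the
type of $y^n$ under $\PP^*$ and under $\nu$. For the same reason, the
$\PP^*$-law of $U$ given $y^n$ is its law given the type of $y^n$. The joint
law of $U$ and this type does not change if the first codeword is fixed. We
fix it to be a repetition of a shortest word of type $P_X$. Sums over
coordinates are then sums of i.i.d.\ blocks, and \eqref{eq:stone} applies.
It also applies under $\nu$, because the type of $Y^n$ has the same law as
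when the $Y_i$ are drawn independently from $q$ conditioned on the component
of $x_i$.

(i) The vector $z$ is centered under both laws. Its covariance is the
identity under $\nu$ and $\mathrm{diag}(1-\lambda_j)$ under $\PP^*$. Under
both laws, the differences of letter counts generate the lattice of integer
vectors that sum to zero on each component. For $\PP^*$, this holds because
each component is connected. Apply \eqref{eq:stone} to $\sqrt n\,z$ under both
laws and divide. The ratio of the two Gaussian densities is $L(z)$.

(ii) Bayes' rule under the product law $Q_\rho^n$ gives
\[
L_n(y^n)=\kappa_n\,\frac{Q_\rho^n\{X^n\in\cT(P_X)\,|\,y^n\}}{P_X^n(\cT(P_X))}.
\]
The denominator is at least $(n+1)^{-|\cX|}$, and it is of order
$n^{-(|\cX|-1)/2}$. Outside a set of exponentially small probability, each
letter occurs in $y^n$ at least $N=\lfloor n\min_yq(y)/2\rfloor$ times. Given
such a $y^n$, the count vector of $X^n$ is a sum of $N$ i.i.d.\ blocks, each
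using every output letter once, and an independent remainder. The differences
of block values generate a lattice of rank $|\cX|-k$. Hence the numerator is
$O(n^{-(|\cX|-k)/2})$. Since $\kappa_n=O(n^{-(k-1)/2})$, the powers of $n$
cancel.

(iii) This follows from the central limit theorem and from \eqref{eq:stone}
with $D=1$.

(iv) Apply \eqref{eq:stone} to $(\sqrt n\,z,U)$. By \eqref{eq:regress} and
\eqref{eq:U}, its covariance is nonsingular. In the matching Gaussian law,
$U$ given $z$ has mean $\sqrt n(b\cdot z-t_n)$ and variance $nv$. The
differences of joint counts generate all integer functions on $\cE$ with zero
$X$-marginal. Those whose $Y$-marginal also vanishes are the integer
combinations of alternating cycles. The group of the pair therefore projects
onto the lattice of $\sqrt n\,z$ in (i), and its fibers are cosets of
$\Lambda_0$. As test function, take $f$ times a bump that isolates one
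lattice point. Then divide by the $\PP^*$-probability of that point, found
in (i). The argument does not use the value of $\rho$.

(v) Here $\theta=\sqrt n(b\cdot z-t_n)$ with $b\ne0$. The two sides define
finite measures $\mathsf{M}_n$ and $\mathsf{M}$ on $\RR^r\times\RR$. By
\eqref{eq:stone} with $D=1$, their total masses converge. Let $\xi$ be an
independent standard Gaussian vector in $\RR^r$, and let $\mathsf{N}$ be the
law of $(\xi,0)$. Up to a shift, $(\sqrt n(z+\xi),\theta)$ is a sum of
i.i.d.\ blocks with nonsingular covariance and group $\RR^r\times\Lambda_1$.
Apply \eqref{eq:stone} at the points $(\sqrt n\,z',0)$ and integrate against
a continuous compactly supported function of $z'$. This shows that
$\mathsf{M}_n*\mathsf{N}\to\mathsf{M}*\mathsf{N}$ vaguely, and hence weakly,
since the masses converge. The Fourier transform of $\mathsf{N}$ has no
zeros, so $\mathsf{M}_n\to\mathsf{M}$ weakly by L\'evy's continuity theorem.
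\end{proof}

In the regular case, part (iii) implies that
\begin{equation}\label{eq:anti}
\sup_w\E^*e^{-\delta|U-w|}=O(n^{-1/2})\qquad\text{for every }\delta>0.
\end{equation}

\subsection{The Sparse and Bulk Phases}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Here $\rho=1$ and $\alpha=\beta<1$. The map $s\mapsto s^\beta$ is subadditive
and concave. With \eqref{eq:plant} and \eqref{eq:anti}, this gives
\begin{align}
\E S^\beta&\le\E S_+^\beta+(\E S_-)^\beta\nonumber\\
&\le\PP^*\{U>0\}+\big(\E^*[e^{(1/\beta-1)U};U\le0]\big)^\beta
=\PP^*\{U>0\}+o(1).\label{eq:sparse-upper}
\end{align}
For the reverse inequality, write $S^\beta=\sum_me^{U_m/\beta}S^{\beta-1}$ on
$\{S>0\}$. By \eqref{eq:plant},
\[
\E S^\beta=\E^*\big(1+e^{-U/\beta}S'\big)^{\beta-1}.
\]
The variable $S'$ is tight under $\PP^*$, because
$\E^*(S')^\beta\le\E[L_n\sum_{m\ge2}e^{U_m}]\le\E L_n^2=O(1)$. Also,
$|U|\to\infty$ in $\PP^*$-probability by \eqref{eq:anti}. Hence
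$\E S^\beta\ge\PP^*\{U>0\}-o(1)$. By Lemma~\ref{lem:gauss}(iii), this
probability tends to $1$ if $R<I_1$ and to $\Phi(-t/\sigma)$ if $R=I_1$.
\end{proof}

In parts (a) and (c) we have $\rho=\beta$ and $\alpha=1$. Put
\[
J_n=\E[S_-|Y^n]=L_n\,\PP^*\{U\le0\,|\,Y^n\}.
\]
By \eqref{eq:plant}, \eqref{eq:anti} and the independence of the codewords,
\begin{equation}\label{eq:trunc}
\begin{split}
\PP\{S_+>0\}&\le\E^*[e^{-U};U>0]\to0,\\
\E(S_--J_n)^2&\le\E^*[e^U;U\le0]\to0.
\end{split}
\end{equation}
Thus $S-J_n\to0$ in probability. Note also that
$\E|L_n-J_n|=\PP^*\{U>0\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Since $\E J_n\le\E S=1$ and $\beta<1$, uniform integrability gives
$\E S^\beta=\E J_n^\beta+o(1)$. It remains to find the limit law of $J_n$. If
$R>I_\beta$, then $\PP^*\{U>0\}\to0$, and the limit is $L(\zeta)$.

Let $R=I_\beta$. If $v=0$, then $J_n=L_n\mathbf{1}\{b\cdot z\le t_n\}$ by
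\eqref{eq:U}, and $b\ne0$. If $v>0$, apply Lemma~\ref{lem:gauss}(iv) to
$f(u)=h^{-1}(1-|u|/h)_+$, where $h$ is the span of $\Lambda_0$, or $h=1$ if
$\Lambda_0=\RR$. This function has integral one over every coset. Moreover,
$w\mapsto\E^*[f(U-w)|y^n]$ is the conditional density of $U$ plus an
independent bounded variable. Scheff\'e's lemma therefore gives
$\PP^*\{U\le0|y^n\}=\Phi((t-b\cdot z)/\sqrt v)+o(1)$, uniformly for bounded
$z$. In both cases, Lemma~\ref{lem:gauss}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $p=\beta-1>0$ and $B_n=\E^*e^{pU}=M\E e^{\beta U}$. Summing
\eqref{eq:single} over outputs and codewords gives
$B_n=\Omega_n(1)/\Omega_n(\beta)$. We must show that $\E S^\beta\sim A+B_n$.
Superadditivity and Jensen's inequality give
\begin{equation}\label{eq:low-lower}
\E S^\beta\ge\max\big\{B_n,\ \E J_n^\beta+\E^*[e^{pU};U>0]\big\}.
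\end{equation}
By \eqref{eq:plant}, $\E S^\beta=\E^*(e^U+S')^p$. For each $\epsilon>0$ there
is a $K_\epsilon$ such that $(x+y)^p\le(1+\epsilon)x^p+K_\epsilon y^p$ for
all $x,y\ge0$. Since $\E^*(S')^p\le\E[L_nS^p]$, H\"older's inequality yields
\begin{equation}\label{eq:boot}
\E S^\beta\le(1+\epsilon)B_n+K_\epsilon\|L_n\|_\beta\,(\E S^\beta)^{p/\beta}.
\end{equation}
By passing to subsequences, we may assume that $B_n\to\infty$ or that $B_n$
is bounded. In the first case, \eqref{eq:low-lower} and \eqref{eq:boot} give
$\E S^\beta\sim B_n$, because $p/\beta<1$.

Suppose that $B_n$ is bounded. Then $\E S^\beta$ is bounded, by
\eqref{eq:boot}. For every $K$,
\[
\PP^*\{U>0\}\le\PP^*\{0<U\le K\}+e^{-pK}B_n,
\]
so $\PP^*\{U>0\}\to0$. Together with $\E(S-S')=1/M$, this shows that $J_n$
and $S'$ both differ from $L(z)$ by terms that tend to zero in
$\PP$-probability. As $J_n\le L_n$, we have $\E J_n^\beta\to A$. By
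\eqref{eq:anti}, the right side of \eqref{eq:low-lower} is then
$A+B_n+o(1)$. Next,
\[
\E^*(S')^{\beta-1/2}\le\|L_n\|_{2\beta}\,(\E S^\beta)^{1-1/(2\beta)}=O(1),
\]
so $(S')^p$ is uniformly integrable under $\PP^*$. For every $K$, the
expectation $\E[L_n\min\{(S')^p,K\}]$ tends to
$\E[L(\zeta)\min\{L(\zeta)^p,K\}]$. Hence $\E^*(S')^p\to A$. Finally,
splitting according to the sign of $U$ gives
\[
\E S^\beta\le(1+\epsilon)\big(B_n+\E^*(S')^p\big)
+K_\epsilon\big(\E^*[(S')^p;U>0]+\E^*[e^{pU};U\le0]\big).
\]
The last two expectations tend to zero, by uniform integrability and by
\eqref{eq:anti}. Let $\epsilon\downarrow0$.
\end{proof}

\subsection{The Marginal Phase}

Here $\beta<\rho<1$, $\beta<\alpha<1$ and $t_n\to t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d), nonsingular channels]
Let $\epsilon_n=(2\pi nv)^{-1/2}$ and $\tilde S=\epsilon_n^{-1/\alpha}S$.
Then $\E S^\beta=\epsilon_n^\rho\,\E\tilde S^\beta$, and
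\begin{equation}\label{eq:laplace}
\E\tilde S^\beta=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty
\big(1-\E e^{-s\tilde S}\big)\frac{\mathrm{d}s}{s^{1+\beta}}.
\end{equation}
Define
\begin{align*}
\phi_n(s,y^n)&=M\,\E\big[1-\exp\{-s(e^U/\epsilon_n)^{1/\alpha}\}\,\big|\,y^n\big]\\
&=\epsilon_n^{-1}L_n(y^n)\,\E^*[f_s(U-\log\epsilon_n)\,|\,y^n],
\end{align*}
where the second line follows from \eqref{eq:plant}. The function $1-e^{-x}$
is subadditive. So \eqref{eq:fs} and \eqref{eq:anti} give a constant $K_0$,
independent of $s$ and $n$, with
\begin{equation}\label{eq:dom}
1-\E e^{-s\tilde S}\le\min\{1,\E\phi_n(s,Y^n)\}\le\min\{1,K_0s^\alpha\}.
\end{equation}
This bound is integrable in \eqref{eq:laplace}, since $0<\beta<\alpha$.

Fix $s$ and let $c(z)=L(z)e^{-(t-b\cdot z)^2/2v}$, which is a bounded
function. By Lemma~\ref{lem:gauss}(i) and (iv), uniformly for bounded $z$,
\[
\phi_n(s,y^n)=c(z)\int_{\theta(y^n)-\log\epsilon_n+\Lambda_0}f_s+o(1).
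\]
The main term is $O(s^\alpha)$, uniformly in $s$, $n$ and $y^n$. Independence
of the codewords gives
$\E[e^{-s\tilde S}|y^n]=(1-\phi_n/M)^M=e^{-\phi_n}+o(1)$. Since $z$ is tight,
dominated convergence lets us replace $\phi_n$ by its main term in
\eqref{eq:laplace}, with an error $o(1)$. Now use the identity
$cf_s(u)=f_{c^{1/\alpha}s}(u-\log c)$, rescale $s$ and compare with
\eqref{eq:Xi}. The result is
\begin{equation}\label{eq:pre}
\E\tilde S^\beta=\E\big[c(z)^\rho\,
\Xi\big(\theta(Y^n)-\log(\epsilon_nc(z))\big)\big]+o(1).
\end{equation}
If $\Lambda_0=\RR$, then $\Xi$ is constant and \eqref{eq:nonsing} follows.

Otherwise, consider the pair $(z,\theta(Y^n)-\theta_n)$ in
$\RR^r\times(\Lambda_1/\Lambda_0)$. Let $\chi$ be a nontrivial character of
$\Lambda_1/\Lambda_0$, let $w\in\RR^r$, and let $y_j$ be a fixed letter in the
$j$th output component $\cY_j$. The modulus of
$\E[e^{iw\cdot z}\chi(\theta(Y^n)-\theta_n)]$ is
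\[
\prod_{j=1}^k\bigg|\sum_{y\in\cY_j}\frac{q(y)}{p_j}\,
e^{iw\cdot g(y)/\sqrt n}\,\chi\big(b_0(y)-b_0(y_j)\big)\bigg|^{np_j}.
\]
The differences $b_0(y)-b_0(y_j)$ generate a dense subgroup of
$\Lambda_1/\Lambda_0$. Hence at least one of the sums has limiting modulus
less than one, and the product tends to zero. The pair therefore converges in
law to $\zeta$ together with an independent uniform element of
$\Lambda_1/\Lambda_0$. The translates of the continuous periodic function
$\Xi$ form a compact set in the uniform norm. We may thus pass to the limit in
\eqref{eq:pre} uniformly in the shift $\theta_n-\log\epsilon_n$, which gives
\[
\E\tilde S^\beta=\E\big[c(\zeta)^\rho\,
\bar\Xi\big(\theta_n-\log(\epsilon_nc(\zeta))\big)\big]+o(1).
\]
The main term is bounded away from zero, so \eqref{eq:nonsing} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d), singular channels]
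Every finite $U_m$ now equals $\theta=\theta(Y^n)$. Hence
$S^\beta=e^{\rho\theta}N^\beta$, where $N$ counts the codewords from which
$Y^n$ can be reached. Given $Y^n$, the variable $N$ is binomial with $M$
trials, and by \eqref{eq:plant} its mean is $\mu=L_ne^{-\theta}$. Let
$\delta=\min\{1-\rho,\rho-\beta\}$. The inequality $N^\beta\le N$ and
Jensen's inequality give
\begin{equation}\label{eq:dom-sing}
\E[S^\beta|Y^n]\le e^{\rho\theta}\min\{\mu,\mu^\beta\}
\le(1+L_n)e^{-\delta|\theta|}.
\end{equation}
The exceptional set in Lemma~\ref{lem:gauss}(ii) thus contributes an
exponentially small amount. Off that set,
$e^{\delta|\theta|}\E[S^\beta|Y^n]$ is uniformly bounded. For bounded
$(z,\theta)$, the Poisson limit of the binomial law gives, uniformly,
\[
\E[S^\beta|Y^n]=e^{\rho\theta}m_\beta(L(z)e^{-\theta})+o(1)
=L(z)^\rho\,\Xi(\theta-\log L(z))+o(1).
\]
Apply Lemma~\ref{lem:gauss}(v) to the bounded continuous function
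$\Psi(z,\theta)=e^{\delta|\theta|}L(z)^\rho\,\Xi(\theta-\log L(z))$. The
measures in that lemma are tight, so the locally uniform approximation
suffices. This proves \eqref{eq:sing} along every subsequence on which
$\theta_n$ converges modulo $\Lambda_1$. Since $\RR/\Lambda_1$ is compact and
$\bar\Xi$ is positive and continuous, it holds along the whole sequence.
\end{proof}

\subsection{The Degenerate Case}\label{sub:degenerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(e)]
Every finite $U_m$ equals $-\log\mu_n$. So $S=N/\mu_n$, where $N$ given $Y^n$
is binomial with $M$ trials and mean $\mu_nL_n$. As $M\to\infty$, the
$\beta$th moment of a binomial variable of mean $\mu>0$ is asymptotic to
$m_\beta(\mu)$, uniformly in $\mu$. Indeed, both are asymptotic to $\mu$ if
$\mu\to0$ and to $\mu^\beta$ if $\mu\to\infty$, and the Poisson limit applies
if $\mu$ tends to a positive constant. Therefore
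$\E S^\beta\sim\mu_n^{-\beta}\,\E\,m_\beta(\mu_nL_n)$.

Take a subsequence on which $\mu_n$ converges in $[0,\infty]$. By the same
asymptotics, the functions $l\mapsto m_\beta(\mu_nl)/m_\beta(\mu_n)$ are
$O((1+l)^{1+\beta})$, and they converge locally uniformly on $(0,\infty)$ to
a positive continuous function. Lemma~\ref{lem:gauss}(i) and (ii) then allow
us to replace $L_n$ by $L(\zeta)$.
\end{proof}

\subsection{Self-Averaging and the Quenched Phase Structure}

The next theorem transfers all of these formulas to individual codes. Its
proof is in the Appendix.

\begin{theorem}[Self-averaging]\label{thm:self}
Let $\beta>0$, $M\ge2$ and $\eta=M^{-\min\{\beta,1/\beta\}/3}$. There is a
constant $K$, depending only on $\beta$, such that for every DMC, block
length and composition,
\begin{align}
\PP\big\{|\log Z_n-\log\E Z_n|>K\eta\big\}&\le2e^{-1/(3\eta)},\\
|\E\log Z_n-\log\E Z_n|&\le K\eta .
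\end{align}
For every real $p$, also $|\log\E Z_n^p-p\log\E Z_n|\le K_p\eta$, where $K_p$
depends only on $\beta$ and $p$. Under \eqref{eq:M}, $Z_n/\E Z_n\to1$ almost
surely, so Theorem~\ref{thm:main} holds almost surely with $Z_n(\beta|\cC)$
in place of $\E Z_n$.
\end{theorem}

\begin{corollary}\label{cor:phase}
For all $\beta\neq1$ and $R>0$, the quenched free energy
$\lim\frac1n\E\log Z_n$ and the almost sure limit of $\frac1n\log Z_n$ both
equal
\begin{equation}\label{eq:dual}
\psi(\beta,R)=\begin{cases}
\max\{G(\beta),\,C(\beta)+(1-\beta)R\},&\beta>1,\\
\min_{\beta\le\rho\le1}\,[G(\rho)+(\rho-\beta)R],&\beta<1.
\end{cases}
\end{equation}
For $\beta>1$ and $R<R^\star(\beta)$, this value is strictly larger than
$\psib$. For $\beta<1$, in the regular case,
\[
\begin{array}{ll}
\psi=\psis>\psib&\text{if }R<\Is(\beta),\\
\psi=\psis=\psib&\text{if }\Is(\beta)\le R\le\Ib(\beta),\\
\psi=\psib>\psis&\text{if }R>\Ib(\beta),
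\end{array}
\]
and the middle interval has positive length.
\end{corollary}

\begin{proof}
Formula \eqref{eq:dual} follows from Theorems~\ref{thm:main}
and~\ref{thm:self} and from $G'(\rho)=-I_\rho$. For $\beta>1$ and
$R<R^\star(\beta)$, it gives $\psi>G(\beta)\ge\psib$.

Let $\beta<1$, in the regular case. Then $I_1<I_\beta$ by
Lemma~\ref{lem:tilt}. Suppose that $R=I_\rho$ with $\rho\in[\beta,1]$. On its
feasible set, the objective of either branch is at most
\[
F(Q)+(1-\rho)I_Q(X;Y)+(\rho-\beta)R\le G(\rho)+(\rho-\beta)R.
\]
The bulk branch attains this value at $Q_\rho$. The sparse branch approaches
it along $Q_{\rho'}$ as $\rho'\uparrow\rho$. If $R<I_1$, the unique maximizer
$Q_1$ of $F$ lies outside the compact set $\{I_Q(X;Y)\le R\}$. Hence
$\psib<C(\beta)+(1-\beta)R=\psis$. If $R>I_\beta$, then $Q_\beta$ lies outside
$\{I_Q(X;Y)\ge R\}$, and in the same way $\psis<G(\beta)=\psib$.
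\end{proof}

There is a simple reason why the sparse branch describes typical codes. A
\emph{given} output is unlikely to form a sparse joint type with any
codeword. But $Z_n$ sums over all outputs, and every codeword forms such a
type with some of them. For $\beta>1$, these outputs force
$Z_n\ge M^{1-\beta}e^{nC(\beta)}$ for every code.

\section{A Numerical Example}\label{sec:example}

We return to the Z-channel of \cite{M1}, with $W(0|0)=1$, $W(0|1)=0.45$ and
uniform $P_X$, for which $I(X;Y)=0.2441$. Let $M=\lfloor e^{nR}\rfloor$. The
graph is a tree, so the channel is singular and $k=r=1$. Writing
$\tau=V(1|1)$, condition \eqref{eq:kkt} becomes
\[
\Big(\frac{11}{9}\Big)^\beta
=\frac{\tau}{2-\tau}\Big(\frac{2-\tau}{1-\tau}\Big)^\rho .
\]
With $h_2$ the binary entropy function and
$\Delta=\log\frac{2-\tau}{1-\tau}>0$, the parameters are
\[
I_\rho=h_2(\tau/2)-\tfrac12h_2(\tau),\quad
\lambda_1=\frac{\tau}{2-\tau},\quad
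|b|=\frac{\Delta}{2}\sqrt{\tau(2-\tau)},\quad
\Lambda_1=\Delta\ZZ .
\]
In particular, we are in the regular case.

For $\beta=2$ we get $\tau=1-9/\sqrt{202}$ and
$A=(1-\lambda_1^2)^{-1/2}\approx1.0262$. Almost surely,
\[
Z_n(2|\cC)\sim A\Big(\frac{\sqrt{0.505}+0.45}{2}\Big)^n+e^{-nR}\,0.505^{n/2}.
\]
Here $\Ib(2)\approx0.1479$ and $R^\star(2)\approx0.2026$. The rate $R=0.17$
lies between them, in a region left open in \cite{M1}. At this rate the
quenched free energy is about $-0.5116$, whereas $\psib\approx-0.5442$.

For $\beta=1/2$, the marginal phase is approximately $0.2297<R<0.3391$, an
interval that contains $I(X;Y)$. In it, \eqref{eq:sing} gives, almost surely,
\[
Z_n(\tfrac12|\cC)\sim e^{n\psi}\sqrt{\frac{2}{\pi n\,\tau(2-\tau)}}
\sum_{\theta\in\theta_n+\Delta\ZZ}e^{\rho\theta}\,
m_{1/2}\Big(\frac{e^{-\theta}}{\sqrt{1-\lambda_1}}\Big),
\]
where $\theta_n=\frac n2\log\frac4{2-\tau}-\log M$. At the two endpoints of
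the interval the factor $n^{-1/2}$ is absent. There $e^{-n\psi}Z_n$ tends to
$1/2$ and to $A/2$, respectively, with $A$ evaluated at $\rho=\beta=1/2$.

\section{Applications and Implications}\label{sec:appl}

\noindent
1.~\emph{The output R\'enyi entropy.} Since
$(1-\beta)H_\beta(P_{Y^n|\cC})=\log Z_n$, Theorems~\ref{thm:main}
and~\ref{thm:self} determine $H_\beta$ to within $o(1)$ nats for
$\beta\ne1$. For a connected channel in the regular case, with
$M=\lfloor e^{nR}\rfloor$, the expansion begins almost surely with
\[
(1-\beta)H_\beta(P_{Y^n|\cC})=n\psi(\beta,R)-\gamma\log n+O(1).
\]
Outside the marginal phase $\gamma=0$. Inside it, $\gamma=\rho/2$ for
nonsingular channels and $\gamma=1/2$ for singular ones.

\medskip\noindent
2.~\emph{Optimality of random codes.} One side of each estimate above holds
for every code.

\begin{corollary}\label{cor:opt}
Assume the regular case, $\beta\ne1$ and \eqref{eq:M}. Let $H_\beta^{\max}$
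be the largest output R\'enyi entropy among all lists of $M$ words in
$\cT(P_X)$. Almost surely, $H_\beta^{\max}-H_\beta(P_{Y^n|\cC})$ is $o(1)$ in
cases (a), (b) and (c) of Theorem~\ref{thm:main}, and $O(1)$ in case (d).
\end{corollary}

\begin{proof}
Apply one uniformly random permutation of the coordinates to all words of an
arbitrary code. This leaves $Z_n$ unchanged and makes each word uniform on
$\cT(P_X)$. So \eqref{eq:exact} still holds, and so does \eqref{eq:plant} for
functions of $Y^n$ and a single codeword. The bounds
\eqref{eq:sparse-upper}, \eqref{eq:low-lower}, \eqref{eq:dom} and
\eqref{eq:dom-sing} use nothing else about the code.

Bound \eqref{eq:low-lower} settles case (a), because its right side was shown
to be asymptotic to $A+B_n$. Bound \eqref{eq:sparse-upper} settles case (b).
In case (d), \eqref{eq:dom} gives $\E S^\beta=O(n^{-\rho/2})$ for nonsingular
channels. For singular channels, \eqref{eq:dom-sing} and
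Lemma~\ref{lem:gauss}(ii),(v) give $\E S^\beta=O(n^{-1/2})$. In case (c),
Jensen's and H\"older's inequalities and the first line of \eqref{eq:trunc}
give
\[
\E S^\beta\le\E J_n^\beta+\PP\{S_+>0\}^{1-\beta}(\E S_+)^\beta
=\E J_n^\beta+o(1).
\]
All these bounds are uniform in the code. Compare them with
Theorems~\ref{thm:main} and~\ref{thm:self}.
\end{proof}

\noindent
3.~\emph{Guesswork.} Suppose that a guesser knows the code, and let $s>0$ and
$\beta=1/(1+s)$. By Ar{\i}kan's bounds \cite{Arikan}, the smallest $s$th
moment of the number of guesses needed to find $Y^n$ lies between
$(1+n\log|\cY|)^{-s}Z_n^{1+s}$ and $Z_n^{1+s}$. For almost every code, its
exponent is therefore $(1+s)\psi(\beta,R)$. In the regular case, the slope of
this exponent in $R$ is $s$ up to $\Is(\beta)$. It then decreases
continuously and vanishes from $\Ib(\beta)$ on. In the example above, the
exponent of the mean number of guesses keeps growing until $R\approx0.3391$,
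well beyond the soft-covering threshold.

\section{Conclusion}\label{sec:concl}

We have evaluated the partition function of a random fixed-composition code
up to a factor $1+o(1)$, in expectation and almost surely, for every DMC,
every positive rate and every finite $\beta>0$. This settles the quenched free
energy in the regions left open in \cite{M1}. In the regular case it also
shows that, for $\beta<1$, the two branches meet along a phase with its own
polynomial prefactor.

Some questions are not addressed here. In the marginal phase we have not
found the leading coefficient for the best code. The formulas are not claimed
to be uniform as $\beta$ tends to $0$, $1$ or $\infty$. Finally,
Theorem~\ref{thm:self} bounds the fluctuations of $Z_n/\E Z_n$ but does not
identify their order or their limit law.

\appendix
\section*{Appendix: Proof of Theorem~\ref{thm:self}}

A function $f\ge0$ of $M$ independent variables is called
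\emph{self-bounding} if there are functions $f^{(m)}$, not depending on the
$m$th variable, such that
\[
0\le f-f^{(m)}\le1,\qquad\sum_m(f-f^{(m)})\le f.
\]
Boucheron, Lugosi and Massart \cite{BLM} proved that in this case
$\PP\{f\ge\E f+u\}\le\exp\{-u^2/(2\E f+2u/3)\}$ and
$\PP\{f\le\E f-u\}\le\exp\{-u^2/(2\E f)\}$ for $u>0$. Hence, for
$0<\eta\le1$,
\begin{equation}\label{eq:blm}
\PP\{|f/\E f-1|>\eta\}\le2\exp\{-\eta^2\,\E f/3\}.
\end{equation}

Define $w_m(y^n)=e^{-nC(\beta)/\beta}W^n(y^n|x^n(m))$ and $w=\sum_mw_m$.
Because the composition is fixed, $\sum_{y^n}w_m(y^n)^\beta=1$ for every $m$.
Let
\[
f=\sum_{y^n}w(y^n)^\beta\quad(\beta\le1),\qquad
f=\|w\|_\beta\quad(\beta>1),
\]
and let $f^{(m)}$ be the same expression with $w-w_m$ in place of $w$. Then
$Z_n$ is a deterministic multiple of $f^{\max\{1,\beta\}}$.

Suppose that $\beta\le1$. Wherever $w>0$,
\[
0\le w^\beta-(w-w_m)^\beta\le\min\{w_m^\beta,\ w_mw^{\beta-1}\}.
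\]
Summing the first upper bound over $y^n$ gives $f-f^{(m)}\le1$. Summing the
second over $y^n$ and $m$ gives $\sum_m(f-f^{(m)})\le f$. Concavity and
subadditivity give $M^\beta\le f\le M$.

Suppose that $\beta>1$. Monotonicity and the triangle inequality give
$0\le f-f^{(m)}\le1$. Choose a vector $\ell$ of unit dual norm with
$\langle\ell,w\rangle=f$. Then $f^{(m)}\ge\langle\ell,w-w_m\rangle$, so
\[
\sum_m(f-f^{(m)})\le\sum_m\langle\ell,w_m\rangle=f.
\]
Superadditivity and the triangle inequality give $M^{1/\beta}\le f\le M$.

In both cases $f$ is self-bounding and $\E f\ge\eta^{-3}$. Put $T=f/\E f$, so
that $1/M\le T\le M$. By \eqref{eq:blm}, $|T-1|\le\eta$ except with
probability $2e^{-1/(3\eta)}$. Since $M\ge2$, the number $\eta$ is bounded
away from $1$, and so $|\log T|=O(\eta)$ on this event. Since $M$ is a fixed
power of $1/\eta$, we have $M^{|p|}e^{-1/(3\eta)}=O(\eta)$ for every real $p$.
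Therefore
\[
\E|\log T|=O(\eta),\qquad \E T^p\le1+O(\eta),
\]
with constants that depend only on $\beta$ and $p$. The inequality
$\E T^p\,\E T^{-p}\ge1$ then gives $\log\E T^p=O(\eta)$. As $Z_n$ is a
deterministic multiple of $T^{\max\{1,\beta\}}$, the three inequalities of
the theorem follow. Under \eqref{eq:M}, $\eta$ decays exponentially in $n$,
and the Borel--Cantelli lemma gives the almost sure statement. \qed

\end{document}
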